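# The Sharp Threshold for Discovering the Signal Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

When many labeled graphs share a vertex set, the label often depends only on a small induced subgraph. Shen, Wang, Badea, Priebe and Vogelstein gave a screening guarantee for a signal subgraph of fixed size, with a failure bound of order $\exp(-cm^{1/3})$ for $m$ graphs. In this paper we determine how much signal screening requires under the inhomogeneous Erdős–Rényi model. For $n$ vertices, $p$ signal vertices and any output size $p\le q\le n/2$, we find the minimax threshold, with its exact constant for balanced classes. The edge probabilities are arbitrary and unknown, and the class differences may have any signs and any pattern. A procedure that knows neither $p$ nor the signal strength recovers the subgraph exactly at the threshold for $q=p$. For a fixed signal subgraph, $O(\log n)$ graphs suffice and the failure probability can be made exponentially small in $m$. We also describe the computational cost and the resulting classification error.

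**Keywords:** vertex screening, signal subgraph, sharp threshold, graph classification

## 1. Introduction

Brain imaging studies produce one network per subject, on a common set of regions, together with a phenotype. A basic task is to find the few regions whose mutual connections carry the information about the phenotype [17]. These regions form the signal subgraph.

Sure independence screening [8] and its distance correlation version [12] treat the corresponding task for vectors. Shen et al. [16] extended them to graphs. Their main theorem states that iterative screening retains all $p$ signal vertices, with a failure bound that is at best of order $\exp(-cm^{1/3})$. It assumes a fixed $p$ and a bounded adjacency norm. It does not quantify the signal needed, exclude false selections, or give a lower bound.

Sharp results are known for more rigid models. Butucea, Ingster and Suslina [4] locate a Gaussian submatrix whose entries all have elevated mean. Hajek, Wu and Xu [10], the work closest to ours, locate a community whose edges all follow one known law, against a known homogeneous background. Butucea et al. [5] select groups by their norms, but the coordinates of each group are given. Yan and Levin [18] recover network differences supported on entire rows and columns. Other results concern detection, for two populations of graphs [9], for submatrices of any shape [11], and for finitely many inhomogeneous templates up to logarithmic factors [15].

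A signal subgraph need not have any such structure. One vertex may carry its signal on a single edge, another on many weak edges of both signs, and a third only inside a small cluster that is itself hidden. We assume only a lower bound on the total signal at each signal vertex, and find the sharp threshold for every output size $q$.

At $q=p$, the threshold has the two-term form found in [4, 10], and formally agrees with the conditions of [10] for a Gaussian community of inflated variance. Our results show that no arrangement of the signal is harder, and that nothing about the edge laws or $p$ needs to be known. They also show exactly what is gained by keeping extra vertices, which is the purpose of screening. For fixed $p$ the threshold is $4\log n-(4/p)\log q$. When $p\to\infty$ and $p\le n^{1/9}$, safely discarding half of the vertices is as hard as exact recovery.

## 2. Preliminaries

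### 2.1 Setting and Notations

We observe i.i.d. pairs $(A_i,Y_i)$, $i\le m$, where $Y_i\in\{0,1\}$ and $A_i$ is a simple undirected graph on $V=[n]$. Given $Y_i=y$, each edge $e$ is present independently with probability $P_y[e]$. An edge is *null* if $P_0[e]=P_1[e]$. As in [16], the set $S$ of signal vertices consists of the endpoints of non-null edges. We write $p=|S|$ and call the other vertices null.

Unless stated otherwise, probabilities are conditional on the labels. The size of the smaller class is $\ell$.

### 2.2 Edge Scores and Distance Correlation

Pair the first $\ell$ graphs of class 1 with the first $\ell$ graphs of class 0. Let $D_{i,e}\in\{-1,0,1\}$ be the difference at edge $e$ in pair $i$. The edge score is the centered McNemar statistic [14]:
$$
N_e=\sum_{i\le\ell}D_{i,e}^2,\qquad W_e=\frac1{N_e}\Big(\sum_{i\le\ell}D_{i,e}\Big)^2-1,
$$
with $W_e=0$ if $N_e=0$. The scores are independent, and $W_e\ge-1$. Put
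$$
s_e=P_0[e](1-P_1[e])+P_1[e](1-P_0[e]),\qquad b_e=(P_1[e]-P_0[e])/s_e,
$$
with $0/0=0$. Then $N_e\sim\mathrm{Bin}(\ell,s_e)$, and the nonzero differences are independent signs with mean $b_e$. Hence
$$
\theta_e:=\mathbb EW_e=b_e^2\,\mathbb E(N_e-1)_+=b_e^2\{\ell s_e-1+(1-s_e)^\ell\}.
$$

**Definition 1.** The *strength* of a vertex $u$ is $\sum_v\theta_{uv}$, and $\rho$ is the smallest strength in $S$. The class $\mathcal P(p,r)$ consists of all $(P_0,P_1)$ with $|S|=p$ and $\rho\ge r$.

For binary variables, $Dcor$ as defined in [16] is the squared Pearson correlation. With equally likely classes, $\ell\sim m/2$ and $\ell s_e\to\infty$, a direct calculation gives
$$
\theta_e\sim m\,\frac{Dcor(A[e],Y)}{1+Dcor(A[e],Y)}.
$$
For weak edges, strength is therefore the sample size times the sum of the edgewise distance correlations. Summing such measures over coordinates was advocated in [19].

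## 3. Main Method

As in [16], each vertex is scored within a reduced graph. Let
$$
\beta_U(u)=\sum_{v\in U\setminus\{u\}}W_{uv},\qquad B(J,U)=\sum_{u\in J}\beta_U(u).
$$
The first method looks for the largest set from which no group of vertices can be screened out. Fix a level $\alpha\in(0,1)$ and let $\kappa(\lambda)=-\lambda-\frac12\log(1-2\lambda)$. For $1\le j\le z\le n$, define
$$
x_{j,z}=j\log\big(n\min\{1,z/j^2\}\big)+4j+\log(1/\alpha),
$$
$$
T_{j,z}=j\sqrt z+\inf_{0<\lambda<1/4}\frac{\binom j2\kappa(2\lambda)+j(z+\sqrt z-j)\kappa(\lambda)+x_{j,z}}{\lambda}.
$$

**Algorithm 1: Stable Vertex Screening**

*Require:* the edge scores and $\alpha$.

1. Call $U\subseteq V$ *stable* if $B(J,U)\ge T_{|J|,|U|}$ for all nonempty $J\subseteq U$.
2. Output a largest stable set $\hat S$.

The stability of a given set can be checked by sorting its vertex scores. If $p$ is known, no level has to be chosen: let $\hat S_p$ be a $p$-set that is stable at the smallest level, with an arbitrary choice if there is none.

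The second method makes use of an output size larger than $p$. It iterates the withholding and voting step of [10]. Voting alone misses vertices whose signal points to other missed vertices, so each round also adds small blocks. Given a partition $V_1,\dots,V_M$ of $V$ and $I\subseteq[M]$, write $V_{-I}=V\setminus\bigcup_{i\in I}V_i$.

**Algorithm 2: Iterative Screening with Withheld Vertices**

*Require:* the edge scores, a preliminary set $F$, a partition, and parameters $t_0,h_t,g_t,\tau_t,\tau'$, all specified in Section A.2.2.

1. For each $I$ with $|I|=t_0$, let $U_I$ be a largest $U\subseteq V_{-I}$ such that $B(J,U)\ge T_{|J|,|U|}$ for all $J\subseteq U\setminus F$ with $|J|\ge h_0$.
2. For $t=0,\dots,t_0-1$ and each $I$ with $|I|=t_0-t-1$, start from $U_I=F\cap V_{-I}$. For each $i\notin I$, put $I'=I\cup\{i\}$ and enlarge $U_I$ in two ways:
   - Add every $u\in V_i$ with $\beta_{U_{I'}}(u)\ge\tau_t$.
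   - Add a maximal family of disjoint *blocks*. A block is a $g_t$-subset $J$ of $V_i$ for which some $H\subseteq V_{-I'}$ with $|H|\le h_t$ satisfies $\min_{u\in J}\beta_H(u)\ge\tau'$.
3. Output $U_\varnothing$.

## 4. Theoretical Properties

The results use the following conventions:

- The matrices $P_0,P_1$ are unrestricted and unknown.
- Limits are taken as $n\to\infty$, and $m,\ell,p,q,P_0,P_1$ may all vary with $n$.
- The constant $\epsilon\in(0,1)$ is fixed, and $\Lambda=\log(n/\alpha)+4$.

For $2\le p\le q\le n/2$, let $r_1$ be the positive solution of
$$
r_1-(p-1)\log\Big(1+\frac{r_1}{p-1}\Big)=4\log\frac np-\frac4p\log\frac qp,
$$
and set
$$
r_2=2\sqrt{p-1}\left(\sqrt{\log\frac{n}{q-p+1}}+\sqrt{\log p}\right),\qquad r^*(n,p,q)=\max\{r_1,r_2\}.
$$

The first result replaces containment by exact recovery.

**Theorem 1.**

(a) *For all $n,m,p$, if $\rho\ge15\sqrt{p\Lambda}+72\Lambda$, then $\mathbb P(\hat S=S)\ge1-\alpha$.*

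(b) *Let $2\le p\le n/2$ and $\log(1/\alpha)=o(\log n)$. For large $n$, the same conclusion holds whenever $\rho\ge(1+\epsilon)r^*(n,p,p)$.*

(c) *For all $n,m$ and $p\ge2$,*
$$
\mathbb P(\hat S_p\ne S)\le e^4n\exp\Big(-\min\Big\{\frac\rho{144},\frac{\rho^2}{900p}\Big\}\Big).
$$

Suppose the signal subgraph and the positive class probabilities are fixed. Then $\rho\ge cm$ except on a set of labels of exponentially small probability. Part (c) thus gives an unconditional error of $O(ne^{-c'm})$, whatever the null edges are.

The main result concerns all screening rules. Let
$$
\Pi(r)=\sup_{\tilde S}\ \inf_{\mathcal P(p,r)}\mathbb P(S\subseteq\tilde S),
$$
where the supremum runs over all rules, possibly randomized, with $|\tilde S|\le q$. An empty infimum equals 1.

**Theorem 2.** *Let $2\le p\le q\le n/2$ and $r^*=r^*(n,p,q)$.*

(a) *$\Pi((1+\epsilon)r^*)\to1$.*

(b) *Suppose $\ell\to\infty$ and $\ell p/\log n\to\infty$. If $\ell/m\to1/2$, then*
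$$
\Pi((1-\epsilon)r^*)\le q/n+o(1),
$$
*and the left side tends to $0$ when $q=p$. For arbitrary class proportions, the same holds with $r^*/2$ in place of $r^*$.*

The threshold is always of order $\log n+\sqrt{p\log n}$. Its leading term simplifies as follows.

| Regime | Leading term of $r^*$ |
|---|---|
| $p$ fixed | $4\log n-(4/p)\log q$ |
| $1\ll p\ll\log n$ | $4\log n$ |
| $\log n\ll p\le n^{1/9}$ | $\sqrt{8p\log(n/p)}$ |
| $q=p\ge n^{1/9}$, or $p\ge n^{2/3}$ | $r_2$ |

Both algorithms search over subsets. The next result shows that this is unnecessary for the optimal order when $p$ is bounded, but is probably unavoidable in general. We use the planted clique conjecture in the following form: for each fixed $b\in(0,1/2)$, no randomized polynomial-time algorithm finds a clique of size $\lfloor N^b\rfloor$ planted in $G(N,1/2)$ with probability tending to one.

**Theorem 3.**

(a) *There is an absolute constant $C$ such that, if $\rho\ge C\min\{p\Lambda,\sqrt{n\Lambda}+\Lambda\}$, then*
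$$
\{u:\ \max_vW_{uv}>8\Lambda\ \text{ or }\ \beta_V(u)>2\sqrt{n\Lambda}+2\Lambda\}
$$
*equals $S$ with probability at least $1-\alpha$. This set takes $O(mn^2)$ operations to compute.*

(b) *Fix $\varphi\in(0,1)$ and $c>0$. Let $p=\lfloor n^\varphi\rfloor$ and $4\le m=2\ell\le n^{O(1)}$. Under the planted clique conjecture, no randomized polynomial-time algorithm recovers $S$ with probability tending to one uniformly over $\mathcal P(p,n^{-c}\min\{p,\sqrt n\})$.*

Finally, a standard argument turns exact recovery into a classification guarantee. Let $L$ denote classification error and $g^*$ the Bayes classifier. Let $g(U)$ be the plug-in classifier on $U$, with each probability estimated by $(\text{successes}+1)/(\text{trials}+2)$.

**Corollary 4.** *For $p\ge2$ and any estimator $\tilde S$, unconditionally on the labels,*
$$
\mathbb EL(g(\tilde S))-L(g^*)\le p\sqrt{2/m}+\mathbb P(\tilde S\ne S).
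$$

For a dense signal subgraph, the corresponding bound in [16] is of order at least $p^2/\sqrt m$.

## 5. Conclusion

The minimax difficulty of vertex screening is governed by the smallest vertex strength, and its critical value is $r^*(n,p,q)$. Above this value, every pattern of class differences can be screened to $q$ vertices. Below it, no rule succeeds uniformly, including the iterative distance correlation method of [16]. The upper bounds are attained by the procedures introduced here, and we do not claim that the method of [16] attains them.

The analysis assumes independent edges and binary labels. For unbalanced classes it determines the threshold within a factor of two. The lower bound does not cover bounded $\ell$ or $\ell p=O(\log n)$, where the upper bounds remain valid but their constants may not be sharp.

# APPENDIX

## A.1 Technical Preliminaries

Asymptotic claims are proved along subsequences. We may therefore assume that every ratio we consider converges in $[0,\infty]$, and in particular that
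$$
\log p/\log n\to\varphi,\qquad \log(q-p+1)/\log n\to\gamma.
$$
"With high probability" means with probability $1-o(1)$, uniformly over the models considered.

### A.1.1 The Threshold

On $x\ge0$, the Legendre transform of $\kappa$ is $\psi(x)=\frac12\{x-\log(1+x)\}$. Thus
$$
R(d,y):=\inf_{0<\lambda<1/2}\frac{d\kappa(\lambda)+y}{\lambda}
$$
solves $d\,\psi(R/d)=y$. It is increasing in both arguments and homogeneous of degree one. We have $\lambda^2\le\kappa(\lambda)\le\lambda^2/(1-2\lambda)$ for $0\le\lambda<1/2$, and
$$
\inf_{0<\lambda<1/c}\Big\{\frac{v\lambda}{1-c\lambda}+\frac y\lambda\Big\}=2\sqrt{vy}+cy.
$$
Consequently,
$$
\max\{2y,2\sqrt{dy}\}\le R(d,y)\le2\sqrt{dy}+2y, \tag{1}
$$
$$
T_{j,z}\le j\sqrt z+2\sqrt{j(z+\sqrt z+j)x_{j,z}}+4x_{j,z}. \tag{2}
$$

Put $\mathcal H=\log(n/p)-p^{-1}\log(q/p)\ge\frac12\log(n/p)$. Then $r_1=R(p-1,2\mathcal H)$. By (1) and the definition of $r_2$, we have $r^*\asymp\log n+\sqrt{p\log n}$. If $\varphi=0$, then $r^*=r_1$ for large $n$. If $\varphi>0$, then
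$$
r^*=(a+o(1))\,\omega,\qquad \omega=2\sqrt{p\log n},\qquad a=\max\{\sqrt{2(1-\varphi)},\ \sqrt{1-\gamma}+\sqrt\varphi\}. \tag{3}
$$

### A.1.2 Concentration of the Scores

**Lemma 5.** *For a null edge and $0\le\lambda<1/2$, $\log\mathbb Ee^{\lambda W_e}\le\kappa(\lambda)$. For any edge, $0<\eta\le1/4$ and $0\le\lambda\le\eta^2$,*
$$
\log\mathbb Ee^{-\lambda W_e}\le-(1-2\eta)\lambda\theta_e+(1+\eta)\lambda^2.
$$

*Proof.* Drop the subscript. Given $N\ge1$, we have $W=Z^2-1$, where $Z$ is $N^{-1/2}$ times a sum of $N$ independent signs with mean $b$. If $b=0$ and $G$ is an independent standard normal variable, then
$$
\mathbb Ee^{\lambda Z^2}=\mathbb Ee^{\sqrt{2\lambda}GZ}\le\mathbb Ee^{\lambda G^2}=(1-2\lambda)^{-1/2}.
$$
Since $\kappa\ge0$ covers $N=0$, the first claim follows.

For the second claim, suppose first that $\theta\ge1/\eta$. With $\mu=b\sqrt N$, we have $Z^2\ge\mu^2+2\mu(Z-\mu)$. Hoeffding's lemma gives $\mathbb E[e^{-\lambda W}\mid N]\le e^{\lambda-\lambda'b^2N}$, where $\lambda'=\lambda-2\lambda^2$. Averaging over $N$, and using $b^2\le1$ and $\ell sb^2\ge\theta$,
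$$
\log\mathbb Ee^{-\lambda W}\le\lambda-\ell s(1-e^{-\lambda'b^2})\le\lambda-\lambda(1-3\lambda)\theta\le-(1-2\eta)\lambda\theta.
$$

Now suppose $\theta<1/\eta$, and put $X=(N-1)_+$. Write $W$ as $N^{-1}$ times the sum of products over ordered pairs of distinct signs. Squaring gives
$$
\mathbb E[W^2\mid N]\le2+4b^2X+b^4X^2.
$$
The Efron–Stein inequality gives $\operatorname{Var}X\le\mathbb E[N\mathbf 1_{N\ge2}]\le2\mathbb EX$. Hence $\mathbb EW^2\le2+6\theta+\theta^2$. As $W\ge-1$, Taylor's formula yields
$$
\log\mathbb Ee^{-\lambda W}\le-\lambda\theta+e^\lambda\lambda^2(1+3\theta+\theta^2/2).
$$
Finally, $e^\lambda\le1+\eta$ and $e^\lambda\lambda(3+\theta/2)\le2\eta$. ∎

Chernoff's bound now gives two inequalities. If $X$ is a sum of at most $k$ null scores, then
$$
\mathbb P(X>2\sqrt{ky}+2y)\le e^{-y}. \tag{4}
$$
If $X=\sum c_eW_e$ with $c_e\in\{0,1,2\}$ and $\sum c_e^2\le v$, then
$$
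\mathbb P\big(X<(1-2\eta)\mathbb EX-2\sqrt{(1+\eta)vy}-2y/\eta^2\big)\le e^{-y}. \tag{5}
$$
For (5), take $1/\lambda=\sqrt{(1+\eta)v/y}+2/\eta^2$.

### A.1.3 Stable Sets

**Lemma 6.** *With probability at least $1-\alpha/2$, every $U\ne S$ with $|U|\ge p$ satisfies $B(U\setminus S,U)<T_{|U\setminus S|,|U|}$.*

*Proof.* Let $J=U\setminus S$ and $K=S\setminus U$ have sizes $j\ge1$ and $k\le j$. Fix $j$ and $k$, and let $z=p+j-k$. Every edge meeting $J$ is null. In $B(J,U)$, the $\binom j2$ edges inside $J$ have weight two, and $j(z-j)$ other edges have weight one.

Suppose $j^2>z$. By Lemma 5 and Chernoff's bound, each $U$ violates the claim with probability at most $e^{-x_{j,z}}$. Since $\binom pk=\binom p{z-j}\le\binom zj$, there are at most $(e^2nz/j^2)^j$ such sets.

Suppose $j^2\le z$. As $W_e\ge-1$ and $k\le\sqrt z$, a violation implies
$$
B(J,S\cup J)\ge T_{j,z}-j\sqrt z.
$$
This event does not depend on the choice of $K$. Its probability is at most $e^{-x_{j,z}}$, because $p\le z+\sqrt z-j$. There are at most $n^j$ choices of $J$.

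In either case the pair $(j,k)$ contributes at most $\alpha e^{-2j}$, and $\sum_{j\ge1}(j+1)e^{-2j}<1/2$. ∎

For $1\le j\le p$ and $0<\eta\le1/4$, set $y_j=j\log(p/j)+3j+\log(1/\alpha)$ and
$$
\Xi_j=\frac1j\Big\{T_{j,p}+2\sqrt{(1+\eta)j(p+j)y_j}+2y_j/\eta^2\Big\}.
$$

**Lemma 7.** *With probability at least $1-\alpha/2$, we have $B(J,S)\ge T_{|J|,p}$ for every nonempty $J\subseteq S$ whose vertices all have strength at least $\Xi_{|J|}/(1-2\eta)$.*

*Proof.* For $|J|=j$, the squared weights in $B(J,S)$ sum to $4\binom j2+j(p-j)\le j(p+j)$. Apply (5) with $y=y_j$, and sum the bounds $\binom pje^{-y_j}\le\alpha e^{-2j}$. ∎

Both proofs apply unchanged inside any fixed $V'\subseteq V$, with $S\cap V'$ in place of $S$ and strengths computed within $V'$.

## A.2 Theorem Proof

### A.2.1 Proof of Theorem 1

Suppose $(1-2\eta)\rho\ge\max_j\Xi_j$. By Lemmas 6 and 7, with probability at least $1-\alpha$ the set $S$ is the only stable set of size at least $p$.

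(a) Take $\eta=1/4$. Since $x_{j,p},y_j\le j\Lambda$ and $\Lambda\ge4$, inequality (2) gives
$$
\Xi_j\le(\tfrac12+2\sqrt3+\sqrt{10})\sqrt{p\Lambda}+36\Lambda\le\rho/2.
$$

(b) It suffices to show that $\max_j\Xi_j\le(\sqrt{1+\eta}+o(1))r^*$ for each fixed $\eta$.

Suppose first that $p=O(\log n)$. Uniformly in $j$, we have $y_j/j=o(\log n)$ and $x_{j,p}/j\le(1+o(1))\log(n/p)$. Convexity gives $\kappa(\lambda)\le\kappa(2\lambda)/2$, so
$$
\Xi_j\le R\big(p-1+\sqrt p,\ 2x_{j,p}/j\big)+o(\log n)\le(1+o(1))r_1.
$$
The last step uses (1) if $p$ is bounded, and homogeneity if $p\to\infty$.

Suppose next that $p/\log n\to\infty$. By (2),
$$
\Xi_j\le2\sqrt{(p+j)x_{j,p}/j}+2\sqrt{(1+\eta)(p+j)y_j/j}+o(r^*).
$$
For $j\le p/\log n$, we have $x_{j,p}/j\le(1+o(1))\log n$ and $y_j/j\le\log p+o(\log n)$. Thus $\Xi_j\le\sqrt{1+\eta}\,r_2+o(r^*)$. For $j>p/\log n$, we have $x_{j,p}/j\le\log(n/p)+o(\log n)$ and $y_j/j=o(\log n)$. Thus $\Xi_j\le\sqrt{8p\log(n/p)}+o(r^*)\le r_1+o(r^*)$.

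(c) Let $\alpha$ be the stated bound, which we may assume is below 1. It satisfies the hypothesis of (a). Whenever $S$ is the only stable $p$-set at that level, $\hat S_p=S$. ∎

### A.2.2 Proof of Theorem 2(a)

Assume $\rho\ge(1+\epsilon)r^*$. Any output with more than $q$ vertices is replaced by the empty set.

**Constant $p$.** Here $r^*=(4+o(1))(1-\gamma/p)\log n$. Output the union of all $p$-sets $U$ with $\min_{u\in U}\beta_U(u)\ge(1+\epsilon/2)r^*$. By (5), $S$ qualifies with high probability.

Apply Lemma 5 to $B(U\setminus S,U)$ with a fixed $\lambda$ close to $1/4$. For some $c>0$, a set with $j\ge1$ null vertices qualifies with probability $O(n^{-j(1-\gamma/p+c)})$. The expected number of null vertices in the output is therefore
$$
\sum_{j=1}^pO(n^{j(\gamma/p-c)})=O(n^{\gamma-c})=o(q-p+1).
$$
Markov's inequality completes this case.

**The case $p\to\infty$ and $\varphi=0$.** Here $r^*(n,p,q)\sim r^*(n,p,p)$, so Theorem 1(b) applies with $\alpha=1/\log n$.

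**The case $\varphi>0$.** We use Algorithm 2, with $a$ and $\omega$ from (3). Fix constants
$$
\delta=\epsilon a/7,\qquad 0<c<\min\{\varphi/2,\delta^2/4\},\qquad t_0=\lceil2/c\rceil+1,\qquad M=\lceil2t_0(a+5\delta)/\delta\rceil.
$$
Take $\alpha=1/\log n$ and
$$
h_t=pn^{-c}(Mn^{-c/2})^t,\qquad g_t=\lceil h_tn^{-c/2}\rceil,\qquad \tau'=\delta\omega/4.
$$
Let $\tau_t=(a+\delta)\omega$ for $t<t_0-1$, and $\tau_{t_0-1}=(\sqrt{1-\gamma}+\delta)\omega$. For large $n$, the sequence $h_t$ decreases and $h_{t_0-1}<1$.

*Step 1: very strong edges.* Let $\theta_e(k)$ be the mean score computed from $k\le\ell$ pairs. Then
$$
\frac{k(k-1)}{\ell(\ell-1)}\,\theta_e\le\theta_e(k)\le\theta_e. \tag{6}
$$
For the left inequality, join the $N_e$ nonzero differences by a path and sample $k$ of the $\ell$ pairs at random. Each link survives with the displayed probability. If $N'$ nonzero differences are sampled, at most $(N'-1)_+$ links survive.

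If $\ell\le\log^2n$, put $F=\varnothing$ and note that $\theta_e\le\ell$. Otherwise, set aside a small fixed fraction of the pairs. Let $F$ consist of the endpoints of edges whose score on those pairs exceeds $12\log n$. By (4)–(6), with high probability $F\subseteq S$, and $F$ contains both ends of every edge with $\theta_e>\log^2n$.

Condition on such an $F$, and use only the remaining pairs from now on. If the fraction is small enough, (6) shows that all strengths in $S$ are at least $(a+5\delta)\omega$. For $u\in S\setminus F$, define
$$
\mu_u(H)=c_u\sum_{v\in H}\theta_{uv},
$$
where $c_u\le1$ is chosen so that $\mu_u(V)=(a+5\delta)\omega$. This measure is supported on $S$, and its atoms are at most $\log^2n$.

*Step 2: the partition.* Assign the vertices to the $M$ parts independently and uniformly. Since $\omega$ grows polynomially, Bernstein's inequality gives $\mu_u(V_i)\le2\mu_u(V)/M$ for all $u$ and $i$, with high probability. Condition on such a partition. Then
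$$
\mu_u(V\setminus V_{-I})\le\delta\omega\qquad\text{whenever }|I|\le t_0. \tag{7}
$$

We prove the following claim by induction on $t=0,\dots,t_0-1$. For $|I|=t_0-t$, there are sets $H_I,G_I\subseteq V_{-I}$ such that, with high probability,
$$
\begin{gathered}
|U_I|\le(1+o(1))p,\qquad (S\cap V_{-I})\setminus U_I\subseteq H_I\cup G_I,\\
|H_I|\le h_t,\qquad \mu_u(G_I)\le\delta\omega\ \text{ for all }u\in S\setminus F.
\end{gathered} \tag{8}
$$
Moreover, $U_I,H_I,G_I$ depend on the remaining data only through edges inside $V_{-I}$. The number of index sets $I$ is bounded, so union bounds over them are harmless.

*Step 3: the base case.* Let $|I|=t_0$, and apply Lemmas 6 and 7 inside $V_{-I}$. By (7), signal vertices outside $F$ have strength at least $(a+4\delta)\omega$ there. For $j\ge h_0$, inequality (2) and $|S\cap V_{-I}|\le p$ give
$$
\Xi_j\le\Big(\sqrt{2(1-\varphi+2c)}+\sqrt{2(1+\eta)c}+o(1)\Big)\omega\le(a+2\delta)\omega.
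$$
Taking $\eta$ small, Lemma 7 shows that $S\cap V_{-I}$ qualifies in line 1 of Algorithm 2. Hence $|U_I|\ge|S\cap V_{-I}|$. Since $U_I\setminus S$ is disjoint from $F$, Lemma 6 forces $|U_I\setminus S|<h_0$. Thus (8) holds with $H_I=(S\cap V_{-I})\setminus U_I$ and $G_I=\varnothing$.

*Step 4: the induction.* Consider round $t$, with $i\notin I$ and $I'=I\cup\{i\}$. Condition on the edges inside $V_{-I'}$, and assume (8) for $I'$. The scores from $V_i$ to $V_{-I'}$ are independent of this conditioning and of each other. There are three kinds of vertices $u\in V_i\setminus F$.

(i) The vertex is null. By (4), it passes the vote with probability at most $n^{-(\tau_t/\omega)^2+o(1)}$.

(ii) The vertex is in $S$, and $\mu_u(H_{I'})\le\delta\omega$. By (7) and (8), its vote has mean at least $(a+2\delta)\omega$. By (5), with $\eta$ arbitrarily small, it fails the vote with probability at most $n^{-(a+2\delta-\tau_t/\omega)^2+o(1)}$.

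(iii) The vertex is in $S$, and $\mu_u(H_{I'})>\delta\omega$. Since $h_t=o(p)$, inequality (5) shows that with high probability all such vertices satisfy $\beta_{H_{I'}}(u)\ge\tau'$.

Let $t<t_0-1$. Define $G_I$ as the set of vertices of kind (ii) that fail the vote, over all $i\notin I$. For each $u'\in S\setminus F$, the variable $\mu_{u'}(G_I\cap V_i)$ is conditionally a sum of independent terms in $[0,\log^2n]$, with mean $o(\omega)$. Bernstein's inequality bounds it by $\delta\omega/M$, simultaneously for all $u'$, with high probability.

Define $H_I$ as the set of vertices of kind (iii) left outside $U_I$. Any $g_t$ of them in one part would form another block. By maximality, $|H_I|\le M(g_t-1)\le h_{t+1}$.

It remains to bound $|U_I|$. The expected number of null vertices passing the vote is at most $n^{1-(a+\delta)^2+o(1)}\le pn^{-\delta^2+o(1)}$. Blocks exist only when $h_t\ge1$, and then $g_t\le h_t$. Apply (4), with $y=3h_t\log n$, to all pairs of disjoint sets $J_0\subseteq V\setminus S$ and $H\subseteq V$ of sizes at most $h_t$. There are at most $(n+1)^{2h_t}$ such pairs. With high probability, the number $j$ of null vertices in any block therefore satisfies
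$$
j\delta\omega/4\le2h_t\sqrt{3j\log n}+6h_t\log n.
$$
It follows that
$$
j=O\big(h_t^2/p+h_t\sqrt{(\log n)/p}\big)=O(h_tn^{-c})=o(g_t).
$$
The selected blocks are disjoint, and each consists of signal vertices up to a fraction $o(1)$. Together they contain $o(p)$ null vertices. This proves (8) at level $t+1$.

*Step 5: the last round.* For $t=t_0-1$ we have $h_t<1$, so there are no blocks and no vertices of kind (iii). By (ii) and (3), each signal vertex is missed with conditional probability at most $n^{-(\sqrt\varphi+\delta)^2+o(1)}=o(1/p)$. By (i), the expected number of null vertices selected is at most $n^{\gamma-\delta^2+o(1)}=o(q-p+1)$. Hence $S\subseteq U_\varnothing$ and $|U_\varnothing|\le q$ with high probability. ∎

### A.2.3 Proof of Theorem 2(b)

We bound the success probability under priors that give mass $1-o(1)$ to $\mathcal P(p,(1-\epsilon)r^*)$. Assume first that $\ell/m\to1/2$.

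**The prior on one edge.** Take $P_y[e]=\{1+(2y-1)\Delta_e\}/2$. The variables $\sigma_{i,e}=(2A_i[e]-1)(2Y_i-1)$ are independent signs with mean $\Delta_e$. Since $s_e=(1+\Delta_e^2)/2$, we have, uniformly in $\Delta_e$,
$$
\theta_e=(1+o(1))\,m\Delta_e^2/(1+\Delta_e^2).
$$
Let $Q$ be the law with all $\Delta_e=0$. Put $\xi_e=m^{-1/2}\sum_i\sigma_{i,e}$ and $\kappa_m(\lambda)=\log\mathbb E_Qe^{\lambda(\xi_e^2-1)}$. Then
$$
\kappa_m(\lambda_m)=(1+o(1))\kappa(\lambda_m)\qquad\text{whenever }\lambda_m\to\lambda\in[0,1/2). \tag{9}
$$
For $\lambda>0$, this follows from the central limit theorem and uniform integrability, since $\kappa_m\le\kappa$ on $[0,1/2)$ as in Lemma 5. For $\lambda=0$, it follows from Taylor's formula, since $\xi_e^2-1$ has mean zero, variance $2-2/m$ and a uniformly bounded exponential moment.

Set $x=(1-\epsilon/2)r^*/(p-1)$, with limit $x_0\in[0,\infty]$. The hypotheses give $x/m\to0$. We choose a prior $\nu$ for $\Delta_e$, and write $\mathcal L$ for the resulting likelihood ratio of one edge with respect to $Q$.

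If $x_0=\infty$, let $\nu$ be the point mass at $\sqrt{x/m}$. Then $\theta_e\sim x$.

If $x_0<\infty$, then $p\to\infty$, and we use the Hubbard–Stratonovich representation of the Curie–Weiss law. Put $w=x/(1+x)$ and $\Delta_e=\tanh(\zeta\sqrt{w/m})$, where $\zeta$ has density proportional to $\cosh^m(\zeta\sqrt{w/m})e^{-\zeta^2/2}$. The identity $1+\sigma\tanh z=e^{\sigma z}/\cosh z$ and a Gaussian integral give
$$
\mathcal L=\exp\{\tfrac w2(\xi_e^2-1)-\kappa_m(w/2)\}. \tag{10}
$$
By dominated convergence, $\zeta$ converges in law to $N(0,1+x_0)$. Hence $\theta_e/x$ converges in law to $\chi_1^2$. Truncate $\theta_e/x$ at a large constant and apply Hoeffding's inequality. A vertex with $(1-o(1))(p-1)$ independent $\nu$-edges then has strength at least $(1-\epsilon)r^*$, except with probability $e^{-\Omega(p)}$.

Every signal vertex will have this many $\nu$-edges in both constructions below, so the priors have the required mass.

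We also need that, for some fixed $t>0$ and all large $n$,
$$
\log\mathbb E_Q\mathcal L^{1+t}\le t(1+\epsilon/4)\psi(x). \tag{11}
$$
If $x_0=\infty$, the left side is asymptotic to $t(1+t)x/2$, and $\psi(x)\sim x/2$. If $x_0=0$, it is asymptotic to $t(1+t)x^2/4$ by (9) and (10), and $\psi(x)\sim x^2/4$. Otherwise, for small $t$ it converges to $\kappa((1+t)\lambda)-(1+t)\kappa(\lambda)$, with $\lambda=x_0/(2+2x_0)$. The derivative of this limit at $t=0$ is $\psi(x_0)$. In each case a small $t$ gives (11).

**Case I: $\varphi<2/3$ and $r^*=r_1$.** Draw a uniform set $C$ of size $\lceil n/(q\log n)\rceil$. Form $S$ from one uniform vertex of $C$ and a uniform $(p-1)$-subset of $V\setminus C$. Edges inside $S$ get independent parameters from $\nu$, and all others are null.

We show that, given $C$, the law of the data is within $o(1)$ of $Q$ in total variation. Under $Q$ the output is independent of $C$, so this implies
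$$
\mathbb P(S\subseteq\tilde S)\le\mathbb P(\tilde S\cap C\ne\varnothing)\le|C|q/n+o(1)\le q/n+o(1).
$$
When $q=p$, this is $o(1)$. The tool is the truncated second moment method [1, 3].

For $K\subseteq S$, let $\mathcal L_K$ be the product of the likelihood ratios of the edges inside $K$. Put $E_k=k\log(n/p)-\log(q/p)$. Then
$$
\frac{k(k-1)}{p-1}\mathcal H\le E_k\qquad(1\le k\le p), \tag{12}
$$
because the left side is convex in $k$, the right side is affine, and the inequality holds at $k=1$ and $k=p$. Also $E_k\ge(k-1)\log(n/p)\ge k(\log n)/6$ for $k\ge2$ and large $n$.

Convexity gives $\psi(x)\le(1-\epsilon/2)2\mathcal H/(p-1)$. With (11) and (12), this yields
$$
\log\mathbb E_Q\mathcal L_K^{1+t}\le t(1-\epsilon/4)E_{|K|}.
$$
Let $k_1=\max\{2,p/\log^2n\}$. Let $\Gamma_S$ be the event that $\log\mathcal L_K\le(1-\epsilon/8)E_{|K|}$ for all $K\subseteq S$ with $|K|\ge k_1$. Since $\binom pk\le(e\log^2n)^k$ for $k\ge k_1$, Markov's inequality gives
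$$
\mathbb P(\Gamma_S^c\mid S)\le\sum_{k\ge k_1}(e\log^2n)^ke^{-t\epsilon E_k/8}=o(1).
$$
Let $\bar{\mathcal L}$ be the average of $\mathcal L_S\mathbf 1_{\Gamma_S}$ over $S$, given $C$. We have shown that $\mathbb E_Q\bar{\mathcal L}\to1$. It remains to prove $\mathbb E_Q\bar{\mathcal L}^2\le1+o(1)$, since then both $\bar{\mathcal L}$ and its untruncated version tend to 1 in $L^1(Q)$.

Take independent copies $S,S'$ given $C$, and let $K=S\cap S'$ and $k=|K|$. Edges outside $K$ integrate to one in $\mathbb E_Q\mathcal L_S\mathcal L_{S'}$.

For $k\ge k_1$, we keep only the truncation on $K$. The pair then contributes at most $e^{(1-\epsilon/8)E_k}$. A given $k$-subset of $S$ lies in $S'$ with probability at most
$$
(2p/n)^{k-1}\max\{2p/n,1/|C|\}\le2^ke^{-E_k}\log n.
$$
These overlaps contribute at most $\log n\sum_{k\ge k_1}(2e\log^2n)^ke^{-\epsilon E_k/8}=o(1)$ in total.

For $k<k_1$, the pair contributes at most $(\mathbb E_Q\mathcal L^2)^{\binom k2}$, which equals 1 if $k\le1$. If $2\le k<k_1$, then $p>2\log^2n$ and $x^2=O((\log n)/p)$. By (10), $\log\mathbb E_Q\mathcal L^2\le\kappa(w)=O((\log n)/p)$. Overlaps with $k\le\max\{1,\sqrt p/\log n\}$ thus contribute at most $1+o(1)$ in total.

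For each remaining $k<k_1$, the pair contributes $e^{O(k/\log n)}$. At least $k-1$ common vertices lie outside $C$, so this overlap has probability at most
$$
\binom p{k-1}(2p/n)^{k-1}\le\big(4e\,p^{3/2}(\log n)/n\big)^{k-1}.
$$
Because $\varphi<2/3$, these terms sum to $o(1)$. This completes Case I.

**Case II: all remaining sequences.** By Section A.1.1, $\varphi>0$ and the second term attains the maximum in (3). Let $k=\lceil p/\log n\rceil$. Fix a set $C$ of size $p-k$, draw a uniform $k$-subset $K$ of $V\setminus C$, and put $S=C\cup K$. Edges inside $C$ and between $C$ and $K$ get independent parameters from $\nu$, and all others are null.

For $u\notin C$, put $X_u=\sum_{v\in C}(\xi_{uv}^2-1)$. These variables are independent given $K$. By (10), the posterior of $K$ is proportional to $\prod_{u\in K}e^{wX_u/2}$. The rule maximizing $\mathbb P(S\subseteq\tilde S)$ therefore keeps $C$ and the $q-p+k$ vertices with largest $X_u$. It fails whenever $q-p+1$ null vertices score strictly above some vertex of $K$.

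Let $a'=(1-\epsilon/2)a$, so that $w/2\sim a'\sqrt{(\log n)/p}$. By (9) and (10), for every real $z$,
$$
\frac1{\log n}\log\mathbb Ee^{z(\log n)X_u/\omega}\to a_uz+z^2/4,
$$
where $a_u=a'$ for $u\in K$ and $a_u=0$ otherwise. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], this limit implies that, for every open half-line $O$,
$$
\mathbb P(X_u/\omega\in O)=n^{-\inf_{y\in O}(y-a_u)^2+o(1)}.
$$

Choose $\tau\ne0$ with $a'-\sqrt\varphi<\tau<\sqrt{1-\gamma}$. Since $k=n^{\varphi+o(1)}$, with high probability some $u\in K$ has $X_u<\tau\omega$. If $\tau>0$, the number of null vertices above $\tau\omega$ is binomial with mean $n^{1-\tau^2+o(1)}\gg q-p+1$. If $\tau<0$, Chebyshev's inequality shows that this number is $(1-o(1))(n-p)$ with high probability, while $q-p+1\le(n-p)/2$. In both cases the optimal rule succeeds with probability $o(1)$.

**Arbitrary class proportions.** Use edge probability $1/2$ in the larger class and $(1+\Delta_e)/2$ in the smaller one. The informative data are then $\ell$ signs per edge, and $\theta_e\sim\ell\Delta_e^2/2$. The argument above applies with $\ell$ in place of $m$ and all strengths halved. ∎

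### A.2.4 Proof of Theorem 3

(a) By (4), the probability that any null vertex is selected is at most $n^2e^{-2\Lambda}+ne^{-\Lambda}$. Each signal vertex has either an edge with $\theta_e\ge C\Lambda$, or strength at least $C(\sqrt{n\Lambda}+\Lambda)$. Apply (5) to that edge or that row, with $\eta=1/4$ and $y=\Lambda$. For large $C$, the vertex is missed with probability at most $e^{-\Lambda}$. The total error is below $\alpha$.

(b) We use the reduction technique of [2, 13]. Let $\mathsf Q$ be the law of $m$ independent uniform signs. Let $\mathsf P$ be the law of $m$ independent signs with mean $\Delta=(100m\log n)^{-1/2}$. In the model of Section A.2.3, this gives $\theta_e\asymp1/\log n$.

Since $\log(d\mathsf P/d\mathsf Q)\le\Delta\sum_i\sigma_i$, Hoeffding's inequality gives $\mathsf P(d\mathsf P/d\mathsf Q>3/2)\le n^{-3}$. Let $\mathsf P'$ be $\mathsf P$ conditioned on the complementary event. Then $\mathsf P'$ and $2\mathsf Q-\mathsf P'$ are probability laws with density at most 2 relative to $\mathsf Q$. Both can be sampled by rejection, with negligible error, in polynomial time.

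Choose $b>0$ with $\min\{\varphi,1/2\}-c<b<\min\{\varphi,1/2\}$. Given an $N$-vertex graph with a planted clique of size $k=\lfloor N^b\rfloor$, choose $n$ with $n-p=N-k$, so that $n\sim N$. Replace each edge by a draw from $\mathsf P'$ and each non-edge by a draw from $2\mathsf Q-\mathsf P'$. Add $p-k$ new vertices, with law $\mathsf P$ among themselves and $\mathsf Q$ to the old vertices.

Old pairs outside the clique have law exactly $\mathsf Q$. The result is therefore within $p^2n^{-3}+o(1)$ in total variation of a model with $\rho\gtrsim k/\log n$, whose signal set is the clique together with the new vertices. This model lies in the stated class, and recovering $S$ reveals the clique. ∎

### A.2.5 Proof of Corollary 4

If $X\sim\mathrm{Bin}(k,\pi)$, then $\mathbb E[\pi/(X+1)]\le1/(k+1)$. Apply this to $X$ and to $k-X$. Jensen's inequality then bounds the expected Kullback–Leibler loss of the estimate $(X+1)/(k+2)$ by $1/(k+1)$.

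Now use the chain rule for the joint law of $Y$ and the subgraph on $S$, and average over the class counts with the same binomial inequality. The expected loss of the fitted joint law is at most
$$
\frac{1+2\binom p2}{m+1}\le\frac{p^2}m.
$$
The excess error of a plug-in classifier is at most the $L^1$ distance between the true and fitted joint laws [7, Theorem 2.3]. Since $g^*$ depends only on the subgraph on $S$, Pinsker's inequality gives $\mathbb EL(g(S))-L(g^*)\le p\sqrt{2/m}$. Finally, $L(g(\tilde S))\le L(g(S))+\mathbf 1\{\tilde S\ne S\}$. ∎
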